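\documentclass[a4paper,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Ent}{\mathcal{H}}
\newcommand{\ftl}{\textnormal{\textsc{ftl}}}
\newcommand{\hdg}{\textnormal{\textsc{hdg}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Regret from Exponential Moments: Short Proofs for\\ Follow-the-Leader and Hedge under Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
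\maketitle

\begin{abstract}
Ballarin, Grigoryeva and Li obtained Hoeffding- and Bernstein-type bounds on the expected regret of Follow-the-Leader (FTL) and decreasing Hedge when expert losses are independent or $\varphi$-mixing over time. We give a short, self-contained proof of both of their main theorems, with all of their constants. An elementary induction replaces the concentration inequalities of Rio and Samson, and the regret is bounded round by round by an exponential moment. For Hedge with $K$ experts and gap $\Delta$, every case follows from the single sharper bound $\sigma(2\log K+4)/\Delta$, where $\sigma$ measures temporal dependence and equals one under independence. For FTL, the assumption that there are no ties is not needed.
\end{abstract}

\section{Introduction}

A forecaster who has several competing models can reweight them as their losses are observed. Follow-the-Leader (FTL) and Hedge are two standard ways of doing so. When the losses are stochastic and one of the $K$ models is better than the others by a margin $\Delta$ in expectation, one hopes for a regret that stays bounded over time. In time series applications, such a guarantee has to allow for serial dependence.

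The two main theorems of \citet[Theorems~3.1 and~3.2]{bgl} provide guarantees of this kind for independent and $\varphi$-mixing losses. Their proof treats two algorithms, two kinds of dependence and two kinds of tail inequality, with a warm-up period tuned to each combination. The dependent cases rest on the concentration inequalities of \citet{rio} and \citet{samson}, the second of which is proved by a transportation argument. The Hedge cases also use the worst-case bound of \citet{chernov}, the stochastic bound of \citet{mourtada}, and a separate lemma comparing the best expert in expectation with the best expert in hindsight.

We prove both theorems without these results. The only concentration fact that we import is Hoeffding's lemma for one bounded random variable. There are two simplifications. First, the exponential moments of a $\varphi$-mixing sum can be bounded by induction on its length. For the Bernstein-type bound, it suffices to carry along one more hypothesis, which controls the second moments of future terms under exponential weighting. Second, an exponential weight can be estimated directly by an exponential moment, with no tail event. For Hedge this leads to one bound of order $\log K/\Delta$ that is smaller than all the Hoeffding- and Bernstein-type bounds of \citet{bgl} in their Theorem~3.2, so that no Bernstein-type analysis of Hedge is required.

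Several ingredients are known. Our deterministic step for FTL is the leader-change argument of \citet{rooij}, which \citet{bgl} also use. The decomposition of the Hedge regret into second-order and entropy terms is standard; see \citet{amir} and \citet[Lemma~1]{ito}. Those two works obtain $\mathcal{O}(\log K/\Delta)$ pseudo-regret by a self-bounding argument, which needs the expected regret to dominate the weight placed on suboptimal experts. The closest analysis to ours is that of \citet{bilodeau}, who control the entropy by fractional powers of the weights and use moment generating functions. They constrain the conditional law of the losses given the past, whereas here the gap holds only unconditionally. On the probabilistic side, telescoping a function of the partial sums and conditioning on the past is the method of \citet[Chapter~2]{rio}, and we extract $\sqrt{\varphi_n}$ as in the covariance inequality of \citet{ibragimov}. What we add is the induction that closes the Bernstein-type estimate, and the per-round bound that covers all the Hedge cases together.

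Section~\ref{sec:prelim} fixes the setting, Section~\ref{sec:ensembles} states the guarantees, and Section~\ref{sec:conclusion} concludes. The exponential moment bounds are proved in Appendix~\ref{app:technical} and the regret bounds in Appendix~\ref{app:proofs}.

\paragraph{Notation.}
We write $[K]:=\{1,\ldots,K\}$ and let $\mathcal{P}_K$ be the set of probability vectors in $\Real^K$. The entropy of $\bm{w}\in\mathcal{P}_K$ is $\Ent(\bm{w}):=-\sum_k w_k\log w_k\in[0,\log K]$. Inequalities between random variables hold almost surely.

\section{Preliminaries}\label{sec:prelim}

\subsection{Prediction with Experts}

There are $K\geq2$ experts. In round $t$ the forecaster chooses $\bm{\omega}_t\in\mathcal{P}_K$, observes the losses $\bm{\ell}_t=(\ell_t^{(k)})_{k\in[K]}$, and incurs $\overline{\ell}_t:=\bm{\omega}_t^\top\bm{\ell}_t$. With $\bm{L}_t:=\sum_{s=1}^t\bm{\ell}_s$ and $\bm{L}_0:=0$, the regret is
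\[
\overline{R}_T:=\sum_{t=1}^T\overline{\ell}_t-\min_{k\in[K]}L_T^{(k)}.
\]

\begin{assumption}[Bounded losses and positive gap]\label{ass:basic}
Each $\ell_t^{(k)}$ lies in $[0,1]$ and has a mean $\mu_k$ that does not depend on $t$. There is an expert $k^\star$ with $\Delta:=\min_{k\neq k^\star}\mu_k-\mu_{k^\star}>0$.
\end{assumption}

In particular, $\Delta\leq1$. We denote the excess loss of expert $k$ and its cumulative sum by
\[
\chi_t^{(k)}:=\ell_t^{(k)}-\ell_t^{(k^\star)},\qquad D_t^{(k)}:=L_t^{(k)}-L_t^{(k^\star)},
\]
and set $v_{\max}:=\sup_{k,t}\Var(\ell_t^{(k)})$ and $\widetilde{v}_{\max}:=\sup_{k,t}\Var(\chi_t^{(k)})$.

\subsection{Temporal Dependence}

The mixing coefficient $\varphi_n$ of a process $\{U_t\}_t$ is the supremum of $|\P(F\mid E)-\P(F)|$ over all $i$, all $E\in\sigma(U_s:s\leq i)$ with $\P(E)>0$, and all $F\in\sigma(U_s:s\geq i+n)$. Let $\varphi_n^{(k)}$ and $\varphi_n^{\chi,k}$ be the coefficients of $\{\ell_t^{(k)}\}_t$ and $\{\chi_t^{(k)}\}_t$. The next assumption merges Assumptions~2 and~4 of \citet{bgl}.

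\begin{assumption}[Temporal dependence]\label{ass:dep}
One of the following holds.
\begin{description}
\item[(i)] Each process $\{\ell_t^{(k)}\}_t$ is i.i.d.
\item[(ii)] Each process $\{\ell_t^{(k)}\}_t$ is strictly stationary, with $\sum_{n\geq1}(\varphi_n^{(k)})^{1/2}<\infty$.
\item[(iii)] The vector process $\{\bm{\ell}_t\}_t$ is i.i.d.
\item[(iv)] The vector process $\{\bm{\ell}_t\}_t$ is strictly stationary, with $\sum_{n\geq1}\varphi_n^{1/2}<\infty$.
\end{description}
\end{assumption}

Cases (i) and (ii) put no restriction on the dependence between experts. The bounds involve the constants
\begin{align*}
\theta_{\ftl}&:=1+4\max_{k\in[K]}\sum_{n\geq1}\varphi_n^{(k)},&
\rho_{\ftl}&:=1+\max_{k\in[K]}\sum_{n\geq1}\sqrt{\varphi_n^{(k)}},\\
\theta_{\hdg}&:=1+4\max_{k\neq k^\star}\sum_{n\geq1}\varphi_n^{\chi,k},&
\rho_{\hdg}&:=1+\max_{k\neq k^\star}\sum_{n\geq1}\sqrt{\varphi_n^{\chi,k}}.
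\end{align*}
The first two are finite in case (ii). The last two are finite in case (iv), because $\varphi_n^{\chi,k}\leq\varphi_n$.

\section{Expert Ensembles}\label{sec:ensembles}

For each algorithm, we first state the bound that our proof gives. The corresponding theorem of \citet{bgl} then follows as a corollary.

\subsection{Bounds for Follow-the-Leader}

FTL takes $\bm{\omega}_t$ to be uniform on $\arg\min_k L_{t-1}^{(k)}$. Ties are allowed.

\begin{theorem}\label{thm:ftl}
Under Assumption~\ref{ass:basic}, for every $T\geq1$,
\[
\E[\overline{R}_{\ftl,T}]\leq1+\frac{C\,(1+\log(2K))}{\Delta^2},
\]
where $C$ can be chosen as follows.
\begin{description}
\item[(i)] Under Assumption~\ref{ass:dep}(i), $C=\min\{2,\ 8v_{\max}+\frac43\Delta\}$.
\item[(ii)] Under Assumption~\ref{ass:dep}(ii), $C=\min\{8\theta_{\ftl},\ 4\rho_{\ftl}^2(32v_{\max}+\Delta)\}$.
\end{description}
\end{theorem}

Since $\log 2<1$, the following is immediate.

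\begin{corollary}[\citealp{bgl}, Theorem~3.1]\label{cor:ftl}
Under Assumption~\ref{ass:basic}, for every $T\geq1$ we have $\E[\overline{R}_{\ftl,T}]\leq\min\{R^H_{\ftl},R^B_{\ftl}\}$, with the following values.
\begin{description}
\item[(i)] Under Assumption~\ref{ass:dep}(i),
\[
R^H_{\ftl}=2+\frac{2\log K+4}{\Delta^2},\qquad
R^B_{\ftl}=2+\frac{(8v_{\max}+\frac43\Delta)(\log(2K)+2)}{\Delta^2}.
\]
\item[(ii)] Under Assumption~\ref{ass:dep}(ii),
\[
R^H_{\ftl}=3+\frac{8\theta_{\ftl}(\log K+4)}{\Delta^2},\qquad
R^B_{\ftl}=2+\frac{4\rho_{\ftl}^2(32v_{\max}+\Delta)(\log(2K)+2)}{\Delta^2}.
\]
\end{description}
\end{corollary}

\subsection{Bounds for Hedge}

Decreasing Hedge takes $\omega_t^{(k)}$ proportional to $\exp(-\eta_tL_{t-1}^{(k)})$, with $\eta_t=2\sqrt{(\log K)/t}$.

\begin{theorem}\label{thm:hedge}
Under Assumption~\ref{ass:basic}, for every $T\geq1$,
\[
\E[\overline{R}_{\hdg,T}]\leq\frac{\sigma\,(2\log K+4)}{\Delta},
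\]
where $\sigma$ can be chosen as follows.
\begin{description}
\item[(i)] Under Assumption~\ref{ass:dep}(i), and hence under Assumption~\ref{ass:dep}(iii), $\sigma=1$.
\item[(ii)] Under Assumption~\ref{ass:dep}(iv), $\sigma=2\sqrt{\theta_{\hdg}}$.
\end{description}
\end{theorem}

\begin{corollary}[\citealp{bgl}, Theorem~3.2]\label{cor:hedge}
Let $K\geq3$. Under Assumption~\ref{ass:basic}, for every $T\geq1$ we have $\E[\overline{R}_{\hdg,T}]\leq\min\{R^H_{\hdg},R^B_{\hdg}\}$, with the following values.
\begin{description}
\item[(i)] Under Assumption~\ref{ass:dep}(iii),
\begin{align*}
R^H_{\hdg}&=\min\left\{\frac{4\Delta\log K+25}{\Delta^2},\ \frac{5\log K+25}{\Delta}\right\},\\
R^B_{\hdg}&=1+\sqrt{\log K}+\frac{(4\sqrt{2/3}+1)\Delta\log K+8(\widetilde{v}_{\max}+\frac13\Delta)+16}{\Delta^2}.
\end{align*}
\item[(ii)] Under Assumption~\ref{ass:dep}(iv), writing $\theta=\theta_{\hdg}$ and $\rho=\rho_{\hdg}$,
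\begin{align*}
R^H_{\hdg}&=2+\sqrt{\log K}+\frac{4\sqrt{2\theta}\log K+4\theta(\log(K-1)+\frac32)}{\Delta}+\frac{16(4\theta+1)}{\Delta^2},\\
R^B_{\hdg}&=1+\sqrt{\log K}+\frac{2\sqrt{33}\,\rho\log K+4\theta(\log(K-1)+\frac32)}{\Delta}\\
&\qquad+\frac{4\rho^2(32\widetilde{v}_{\max}+\Delta)+16}{\Delta^2}.
\end{align*}
\end{description}
\end{corollary}

\begin{remark}
Theorem~\ref{thm:hedge} shows that the terms of order $\Delta^{-2}$ are unnecessary for Hedge, also under mixing. The order $\log K/\Delta$ is already optimal for i.i.d.\ losses \citep[Proposition~2]{mourtada}.
\end{remark}

\begin{remark}
The proofs do not use stationarity beyond the constant means in Assumption~\ref{ass:basic}. They therefore also give the nonstationary Bernstein-type bounds under mixing, an extension that \citet[Section~3.3]{bgl} leave unproved.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Both regret theorems of \citet{bgl} follow from exponential moment bounds for the cumulative excess losses, and under $\varphi$-mixing these bounds follow by induction from a telescoping identity. The shorter argument removes the no-ties condition for FTL and gives the optimal dependence on the gap for Hedge. We have not tried to improve the order $\Delta^{-2}$ for FTL.

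\begin{thebibliography}{}

\bibitem[Amir et~al., 2020]{amir}
Amir, I., Attias, I., Koren, T., Livni, R., and Mansour, Y. (2020).
\newblock Prediction with corrupted expert advice.
\newblock {\em Advances in Neural Information Processing Systems}, 33. arXiv:2002.10286.

\bibitem[Ballarin et~al., 2025]{bgl}
Ballarin, G., Grigoryeva, L., and Li, Y.~C. (2025).
\newblock From many models, one: Macroeconomic forecasting with reservoir ensembles.
\newblock arXiv:2512.13642. Numbering refers to the version dated October 30, 2026.

\bibitem[Bilodeau et~al., 2020]{bilodeau}
Bilodeau, B., Negrea, J., and Roy, D.~M. (2020).
\newblock Relaxing the i.i.d.\ assumption: Adaptively minimax optimal regret via root-entropic regularization.
\newblock arXiv:2007.06552.

\bibitem[Boucheron et~al., 2013]{blm}
Boucheron, S., Lugosi, G., and Massart, P. (2013).
\newblock {\em Concentration Inequalities: A Nonasymptotic Theory of Independence}.
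\newblock Oxford University Press.

\bibitem[Chernov and Zhdanov, 2010]{chernov}
Chernov, A. and Zhdanov, F. (2010).
\newblock Prediction with expert advice under discounted loss.
\newblock In {\em Algorithmic Learning Theory}, pages 255--269. Springer.

\bibitem[de~Rooij et~al., 2014]{rooij}
de~Rooij, S., van Erven, T., Gr\"unwald, P.~D., and Koolen, W.~M. (2014).
\newblock Follow the Leader if you can, Hedge if you must.
\newblock {\em Journal of Machine Learning Research}, 15(37):1281--1316.

\bibitem[Ibragimov, 1962]{ibragimov}
Ibragimov, I.~A. (1962).
\newblock Some limit theorems for stationary processes.
\newblock {\em Theory of Probability and Its Applications}, 7(4):349--382.

\bibitem[Ito, 2021]{ito}
Ito, S. (2021).
\newblock On optimal robustness to adversarial corruption in online decision problems.
\newblock {\em Advances in Neural Information Processing Systems}, 34. arXiv:2109.10963.

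\bibitem[Mourtada and Ga{\"{i}}ffas, 2019]{mourtada}
Mourtada, J. and Ga{\"{i}}ffas, S. (2019).
\newblock On the optimality of the Hedge algorithm in the stochastic regime.
\newblock {\em Journal of Machine Learning Research}, 20(83):1--28. Numbering refers to arXiv:1809.01382.

\bibitem[Rio, 2017]{rio}
Rio, E. (2017).
\newblock {\em Asymptotic Theory of Weakly Dependent Random Processes}.
\newblock Springer.

\bibitem[Samson, 2000]{samson}
Samson, P.-M. (2000).
\newblock Concentration of measure inequalities for Markov chains and $\Phi$-mixing processes.
\newblock {\em The Annals of Probability}, 28(1):416--461.

\end{thebibliography}

\appendix

\section{Technical Results}\label{app:technical}

\subsection{Basic Results}

Hoeffding's lemma \citep[Lemma~2.2]{blm} states that $\E[e^{\lambda X}]\leq e^{\lambda^2/8}$ for all real $\lambda$ if $X$ is centered and lies in an interval of length one. Such an $X$ satisfies $|X|\leq1$. If also $\E[X^2]\leq v$, then the exponential series and $j!\geq2\cdot3^{j-2}$ give Bernstein's classical estimate
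\begin{equation}\label{eq:one}
\E[e^{\lambda X}]\leq1+v\sum_{j\geq2}\frac{\lambda^j}{j!}\leq1+\frac{v\lambda^2}{2(1-\lambda/3)},\qquad0<\lambda<3.
\end{equation}
We sum over rounds by comparison with an integral. For $M\geq1$, $c>0$ and $0=u_0\leq u_1\leq\cdots$,
\begin{equation}\label{eq:sum}
\sum_{t\geq1}(u_t-u_{t-1})\min\{1,Me^{-cu_t}\}\leq\int_0^\infty\min\{1,Me^{-cu}\}\,du=\frac{1+\log M}{c}.
\end{equation}

\subsection{Exponential Moments under Independence and Weak Dependence}

Cases (i) and (ii) of the next lemma are classical. Cases (iii) and (iv) take the place of the inequalities of \citet{rio} and \citet{samson}.

\begin{lemma}\label{lem:mgf}
Let $X_1,X_2,\ldots$ be centered random variables, each lying in an interval of length one, with $\E[X_t^2]\leq v$ and mixing coefficients $\varphi_n$. Then
\[
\E\big[e^{\lambda(X_1+\cdots+X_t)}\big]\leq e^{t\psi(\lambda)}\qquad\text{for all }t\geq0
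\]
in each of the following cases.
\begin{description}
\item[(i)] The $X_t$ are independent, $\lambda>0$, and $\psi(\lambda)=\lambda^2/8$.
\item[(ii)] The $X_t$ are independent, $0<\lambda<3$, and $\psi(\lambda)=v\lambda^2/(2(1-\lambda/3))$.
\item[(iii)] $1+4\sum_{n\geq1}\varphi_n\leq\theta$, $\ 0<\lambda\leq1/2$, and $\psi(\lambda)=\theta\lambda^2/2$.
\item[(iv)] $1+\sum_{n\geq1}\sqrt{\varphi_n}\leq\rho$, $\ 0<\lambda\leq\rho^{-2}$, and $\psi(\lambda)=8\rho^2v\lambda^2$.
\end{description}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:mgf}]
Cases (i) and (ii) follow by multiplying the one-variable bounds. For the others, put $W_t:=e^{\lambda(X_1+\cdots+X_t)}$, with $W_0=1$, so that
\begin{equation}\label{eq:step}
\E[W_t]=\E[W_{t-1}]\,\E[e^{\lambda X_t}]+\Cov(W_{t-1},e^{\lambda X_t}).
\end{equation}
Let $b:=e^\lambda-1$. By convexity, $|e^{\lambda x}-1|\leq b|x|$ on $[-1,1]$.

Let $\mathcal{F}_i:=\sigma(X_1,\ldots,X_i)$ and, for $i<n$, consider the random signed measure
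\[
\nu_{i,n}:=\P(X_n\in\cdot\mid\mathcal{F}_i)-\P(X_n\in\cdot).
\]
The definition of $\varphi_{n-i}$ gives $|\nu_{i,n}(B)|\leq\varphi_{n-i}$ almost surely for each Borel set $B$, and hence simultaneously for all $B$ in a countable generating algebra. Since $\nu_{i,n}(\Real)=0$, it follows that $|\nu_{i,n}|(\Real)\leq2\varphi_{n-i}$.

Now write $W_s-1=\sum_{i=1}^sW_{i-1}(e^{\lambda X_i}-1)$, multiply by $h(X_n)-\E[h(X_n)]$, and condition the $i$th term on $\mathcal{F}_i$. For $s<n$ and bounded measurable $h$ on $[-1,1]$, this gives
\begin{equation}\label{eq:cov}
\Cov(W_s,h(X_n))\leq b\sum_{i=1}^s\E\left[W_{i-1}|X_i|\,\Big|\int h\,d\nu_{i,n}\Big|\right].
\end{equation}

\medskip\noindent\textbf{Case (iii).}
On an interval of length one that contains zero, $e^{\lambda x}$ varies by at most $b$. Thus $|\int e^{\lambda x}\,d\nu_{i,t}|\leq b\varphi_{t-i}$, and \eqref{eq:step} and \eqref{eq:cov} yield
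\[
\E[W_t]\leq e^{\lambda^2/8}\,\E[W_{t-1}]+b^2\sum_{i=1}^{t-1}\varphi_{t-i}\,\E[W_{i-1}].
\]
By induction, $\E[W_t]\leq A^t$ with $A:=e^{\lambda^2/8}+b^2\sum_n\varphi_n\geq1$. For $\lambda\leq1/2$ we have $b^2\leq2\lambda^2$, so $\log A\leq\lambda^2/8+2\lambda^2\sum_n\varphi_n\leq\theta\lambda^2/2$.

\medskip\noindent\textbf{Case (iv).}
Put $r:=\rho-1\leq\rho^2/4$. Since $\lambda\leq\rho^{-2}\leq1$, we have $b\leq(e-1)\lambda\leq\sqrt3\,\lambda$, and so $2br\leq1$. Moreover,
\[
A:=1+v\lambda^2+8b^2rv\leq1+(1+6\rho^2)v\lambda^2\leq e^{\psi(\lambda)}.
\]
It is therefore enough to prove, by induction on $t$, the two inequalities
\begin{equation}\label{eq:ind}
\E[W_t]\leq A^t,\qquad\E[W_tX_n^2]\leq5vA^t\quad\text{for all }n>t.
\end{equation}
Both hold at $t=0$. Suppose that they hold at $0,\ldots,t-1$.

Fix $i<n$ and write $\varphi=\varphi_{n-i}$. The measure $|\nu_{i,n}|$ has mass at most $2\varphi$ and is dominated by the sum of the conditional and unconditional laws of $X_n$. Integrating $2|X_i||x|\leq X_i^2/\sqrt{\varphi}+\sqrt{\varphi}\,x^2$ against it gives
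\[
|X_i|\int|x|\,d|\nu_{i,n}|\leq\sqrt{\varphi_{n-i}}\,\Big(X_i^2+\tfrac12\E[X_n^2\mid\mathcal{F}_i]+\tfrac12v\Big),
\]
which is also true when $\varphi=0$. Insert this in \eqref{eq:cov} and use \eqref{eq:ind} at time $i-1$. For $s\leq t$, $n>s$ and $|h(x)|\leq|x|$, we obtain
\begin{equation}\label{eq:close}
\Cov(W_s,h(X_n))\leq b\sum_{i=1}^s\sqrt{\varphi_{n-i}}\,\big(5+\tfrac52+\tfrac12\big)vA^{i-1}\leq8brvA^{t-1}.
\end{equation}
Taking $h(x)=(e^{\lambda x}-1)/b$, $s=t-1$ and $n=t$, and using \eqref{eq:one} and \eqref{eq:step}, we get
\[
\E[W_t]\leq(1+v\lambda^2+8b^2rv)A^{t-1}=A^t.
\]
Taking instead $h(x)=x^2$ and $s=t$ in \eqref{eq:close}, we get
\[
\E[W_tX_n^2]\leq vA^t+8brvA^{t-1}\leq5vA^t.
\]
This proves \eqref{eq:ind} at time $t$.
\end{proof}

\section{Proofs}\label{app:proofs}

Both regret bounds rest on the estimate
\begin{equation}\label{eq:D}
\E\big[e^{-\lambda D_t^{(k)}/2}\big]\leq\exp\big(t\psi(\lambda)-t\lambda\Delta/2\big),\qquad k\neq k^\star,\ t\geq0.
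\end{equation}
Under Assumption~\ref{ass:dep}(i) or (ii), the Cauchy--Schwarz inequality bounds the left side by
\[
e^{-t\lambda\Delta/2}\;\E\big[e^{\lambda(L_t^{(k^\star)}-t\mu_{k^\star})}\big]^{1/2}\;\E\big[e^{\lambda(t\mu_k-L_t^{(k)})}\big]^{1/2},
\]
and Lemma~\ref{lem:mgf} applies to each factor with any $v\geq v_{\max}$. Hence \eqref{eq:D} holds with $\lambda$ and $\psi$ as in cases (i) and (ii) of the lemma under Assumption~\ref{ass:dep}(i). It holds as in cases (iii) and (iv), with $\theta=\theta_{\ftl}$ and $\rho=\rho_{\ftl}$, under Assumption~\ref{ass:dep}(ii). Under Assumption~\ref{ass:dep}(iv), we apply the lemma directly to $X_t=(\E[\chi_t^{(k)}]-\chi_t^{(k)})/2$, which gives \eqref{eq:D} as in case (iii) with $\theta=\theta_{\hdg}$.

\subsection{FTL Regret Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:ftl}]
The regret is the sum over $t\leq T$ of
\[
g_t:=\overline{\ell}_t-\Big(\min_kL_t^{(k)}-\min_kL_{t-1}^{(k)}\Big)\leq1.
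\]
If $D_{t-1}^{(k)}$ and $D_t^{(k)}$ are positive for all $k\neq k^\star$, then $k^\star$ is the only leader before and after round $t$, and $g_t=0$. Hence, for every $\lambda>0$,
\[
g_t\leq\sum_{k\neq k^\star}\big(e^{-\lambda D_{t-1}^{(k)}/2}+e^{-\lambda D_t^{(k)}/2}\big).
\]
If $\psi(\lambda)\leq\lambda\Delta/4$, then \eqref{eq:D} gives $\E[g_t]\leq\min\{1,2Ke^{-(t-1)\lambda\Delta/4}\}$. The first round contributes at most one, and \eqref{eq:sum} with $u_t=t$ bounds the others, so
\[
\E[\overline{R}_{\ftl,T}]\leq1+\frac{4\Delta}{\lambda}\cdot\frac{1+\log(2K)}{\Delta^2}.
\]
Fix $v>v_{\max}$. Each $\lambda$ below lies in the range allowed by Lemma~\ref{lem:mgf}, and substitution shows that $\psi(\lambda)\leq\lambda\Delta/4$, with equality in the first three rows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\toprule
Case of Lemma~\ref{lem:mgf} & $\psi(\lambda)$ & $\lambda$ & $4\Delta/\lambda$\\
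\midrule
(i) & $\lambda^2/8$ & $2\Delta$ & $2$\\
(ii) & $v\lambda^2/(2(1-\lambda/3))$ & $\Delta/(2v+\Delta/3)$ & $8v+\frac43\Delta$\\
(iii) & $\theta\lambda^2/2$ & $\Delta/(2\theta)$ & $8\theta$\\
(iv) & $8\rho^2v\lambda^2$ & $\Delta/(\rho^2(32v+\Delta))$ & $4\rho^2(32v+\Delta)$\\
\bottomrule
\end{tabular}
\end{center}
As $v\downarrow v_{\max}$, the last column gives the four constants in the theorem.
\end{proof}

\subsection{Hedge Regret Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:hedge}]
In both cases $\sigma\geq1$, and \eqref{eq:D} holds with $\psi(\lambda)\leq\sigma^2\lambda^2/4$ for all $0<\lambda\leq1/\sigma$. This is the only probabilistic fact that we use.

\medskip\noindent\textbf{Regret decomposition.}
For $\eta>0$, the minimum of $\bm{w}^\top\bm{x}-\Ent(\bm{w})/\eta$ over $\mathcal{P}_K$ equals $-\eta^{-1}\log\sum_ke^{-\eta x_k}$ and is attained at $w_k\propto e^{-\eta x_k}$, since relative entropy is nonnegative. Set $1/\eta_0:=0$ and
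\[
G_t:=\min_{\bm{w}\in\mathcal{P}_K}\Big\{\bm{w}^\top\bm{L}_t-\frac{\Ent(\bm{w})}{\eta_t}\Big\},\qquad
\delta_t:=\overline{\ell}_t+\frac1{\eta_t}\log\sum_k\omega_t^{(k)}e^{-\eta_t\ell_t^{(k)}}.
\]
Applying the formula for the minimum to $\bm{L}_t$ and $\bm{L}_{t-1}$, both with $\eta=\eta_t$, gives
\[
G_t=\overline{\ell}_t-\delta_t+\bm{\omega}_t^\top\bm{L}_{t-1}-\frac{\Ent(\bm{\omega}_t)}{\eta_t}
\geq\overline{\ell}_t-\delta_t+G_{t-1}-\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)\Ent(\bm{\omega}_t).
\]
Let $u_t:=\sqrt{t\log K}$ and $a_t:=u_t-u_{t-1}$. Then $1/\eta_t=u_t/(2\log K)$, and $\eta_t\leq4a_t$ because $\sqrt t-\sqrt{t-1}\geq1/(2\sqrt t)$. Since $G_0=0$ and $G_T\leq\min_kL_T^{(k)}$, summing over $t$ yields
\begin{equation}\label{eq:decomp}
\overline{R}_{\hdg,T}\leq\sum_{t=1}^Tg_t,\qquad g_t:=\delta_t+\frac{a_t\,\Ent(\bm{\omega}_t)}{2\log K}.
\end{equation}

\medskip\noindent\textbf{Bound for one round.}
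We claim that
\begin{equation}\label{eq:round}
\E[g_t]\leq a_t\min\{1,\ 10K^2e^{-\Delta u_t/\sigma}\}.
\end{equation}
Hoeffding's lemma for the distribution $\bm{\omega}_t$ gives $\delta_t\leq\eta_t/8\leq a_t/2$, so $g_t\leq a_t$. This proves \eqref{eq:round} when $\eta_t>1$, because then $u_t<2\log K$ and the minimum equals one.

Suppose now that $\eta_t\leq1$, and put $Z_t:=\sum_{k\neq k^\star}(\omega_t^{(k)})^{1/2}$. Subtracting $\ell_t^{(k^\star)}$ from every loss leaves $\delta_t$ unchanged. The inequalities $\log y\leq y-1$ and $e^x\leq1+x+x^2$ for $|x|\leq1$ therefore give
\begin{align*}
\delta_t&\leq\frac1{\eta_t}\sum_k\omega_t^{(k)}\big(e^{-\eta_t\chi_t^{(k)}}-1+\eta_t\chi_t^{(k)}\big)\leq\eta_t\sum_{k\neq k^\star}\omega_t^{(k)}\leq4a_tZ_t,\\
\Ent(\bm{\omega}_t)&=2\sum_k\omega_t^{(k)}\log\big((\omega_t^{(k)})^{-1/2}\big)\leq2\Big(\sum_k(\omega_t^{(k)})^{1/2}-1\Big)\leq2Z_t.
\end{align*}
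As $\log K\geq1/2$, we conclude that $g_t\leq6a_tZ_t$.

Take $\lambda:=\eta_t/\sigma\leq1/\sigma$. Since $\omega_t^{(k)}\leq\min\{1,e^{-\eta_tD_{t-1}^{(k)}}\}$ and $D_{t-1}^{(k)}\geq D_t^{(k)}-1$,
\[
(\omega_t^{(k)})^{1/2}\leq(\omega_t^{(k)})^{1/(2\sigma)}\leq e^{-\lambda D_{t-1}^{(k)}/2}\leq\sqrt e\,e^{-\lambda D_t^{(k)}/2}.
\]
For this $\lambda$ we have $t\psi(\lambda)\leq t\eta_t^2/4=\log K$ and $t\lambda/2=u_t/\sigma$. So \eqref{eq:D} gives $\E[Z_t]\leq\sqrt e\,K^2e^{-\Delta u_t/\sigma}$, and \eqref{eq:round} follows from $6\sqrt e<10$.

\medskip\noindent\textbf{Summation.}
By \eqref{eq:decomp}, \eqref{eq:round} and \eqref{eq:sum},
\[
\E[\overline{R}_{\hdg,T}]\leq\frac{\sigma\,(1+\log(10K^2))}{\Delta}\leq\frac{\sigma\,(2\log K+4)}{\Delta}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hedge}]
Recall that $\Delta\leq1$. In case (i), each of the three expressions is at least $(4\log K+16)/\Delta$, which exceeds the bound of Theorem~\ref{thm:hedge}(i). In case (ii), we have $\log(K-1)+\frac32\geq\log K+1$ for $K\geq3$. Both expressions are therefore at least
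\[
\frac{4\theta\log K+4\theta+16}{\Delta}\geq\frac{4\sqrt\theta\log K+8\sqrt\theta}{\Delta},
\]
where we used $\theta\geq1$ and $\theta+1\geq2\sqrt\theta$. The right side is the bound of Theorem~\ref{thm:hedge}(ii).
\end{proof}

\end{document}
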